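# Proper Bayes minimax estimators of a location vector in dimensions three and four for some densities in the Berger class

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under quadratic loss, the mean of a $p$-variate normal distribution has a proper Bayes minimax estimator only when $p\ge5$. We show that this threshold does not extend to all spherically symmetric densities $f(\|x-\theta\|^2)$. Put $F(t)=\frac12\int_t^\infty f(u)\,du$. For every $p\ge3$ and every $k>p$, we construct a smooth unimodal density in the Berger class, with $F/f$ nondecreasing, and a spherically symmetric probability density of order $\|\theta\|^{-k}$ whose Bayes estimator has smaller risk than $X$ at every $\theta$. The sampling density depends on $k$ and is a small perturbation of a mixture of three normals. The prior oscillates at frequencies where the Fourier transform of $F(\|x\|^2)$ vanishes. We also prove converse results for positive unimodal Schwartz densities with $F/f$ nondecreasing. In dimensions three and four, no spherically symmetric unimodal proper prior gives a minimax estimator, and no proper prior at all does so for a finite variance mixture of normals. In dimension three, a zero of that Fourier transform is necessary.

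**AMS 2000 subject classifications:** Primary 62C10, 62C20; secondary 62C15.

**Keywords and phrases:** Proper Bayes estimators, minimax estimators, spherically symmetric distributions, Berger class, oscillating priors, quadratic residues.

## 1. Introduction

Suppose that we observe $X=\theta+Z$ in $\mathbb R^p$, $p\ge3$, with density

$$f(\|x-\theta\|^2),\tag{1.1}$$

where $f$ is known and $E\|Z\|^2<\infty$. Under the loss

$$\|\delta-\theta\|^2,\tag{1.2}$$

the estimator $X$ is minimax and has constant risk. We ask in which dimensions a minimax estimator can also be Bayes with respect to a probability distribution.

In the normal case, Strawderman [19] found such estimators for $p\ge5$. He showed in [20] that there are no spherically symmetric ones for $p=3,4$; see also Brown [5]. Stein's identity [18] explains the threshold. If $m$ is the marginal density, the risk difference from $X$ is $4E_\theta[\Delta\sqrt m/\sqrt m]$, and a positive superharmonic function cannot decay faster than $\|x\|^{2-p}$. The critical order of $m$ is thus

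$$\|x\|^{-2(p-2)},\tag{1.3}$$

which is integrable at infinity only for $p\ge5$. Later constructions, from Fourdrinier, Strawderman and Wells [11] to Bhagwat, Strawderman and George [3], are subject to this limit.

For other densities, much of the theory is expressed through

$$F(t)=\frac12\int_t^\infty f(u)\,du\tag{1.4}$$

and concerns the class of Berger [2], defined by $F/f\ge c>0$. Fourdrinier and Strawderman [10] and Fourdrinier, Mezoued and Strawderman [8] obtained minimaxity for superharmonic priors under monotonicity conditions on $F/f$; see also [9]. Maruyama and Takemura [14] treated the harmonic prior. Superharmonic priors are improper. Proper priors were found for certain variance mixtures of normals by Maruyama [13] and by Fourdrinier, Kortbi and Strawderman [7], again with $p\ge5$. A survey is given in [4].

It is natural to expect the barrier (1.3) for every reasonable $f$. Indeed, in the heuristic theory of Brown [6], a location problem behaves like the normal problem when $\theta$ is large and the prior is regular. To our knowledge, no density (1.1) was known to admit a proper Bayes minimax estimator in dimension three or four.

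We show that such densities exist, and that they can satisfy all the sampling assumptions of [8, Theorem 4.1]. In every dimension $p\ge3$, a suitable choice of $f$ allows the exponent $2(p-2)$ to be replaced by an arbitrarily large one.

Our starting point is the representation $X+\nabla M(X)/m(X)$ used in [8, 10], where $m$ and $M$ are the marginals associated with $f$ and $F$. In the normal case these marginals are proportional. If, however, the prior oscillates at zeros of the Fourier transform of $F(\|x\|^2)$, the oscillation is present in $m$ and absent, to leading order, from $M$. The amount of shrinkage then oscillates too. Minimaxity limits its ordinary average, whereas the decay of the prior is governed by its average weighted by $m$. We make the second average as large as we please while keeping the risk below that of $X$ at each $\theta$.

Section 2 fixes notation. Section 3 contains the main theorem. Section 4 gives converse results, which show the role of the oscillation and of the zeros. Section 5 compares the two theorems on examples, and Section 6 lists some open questions. The Appendix solves the periodic problem on which the construction rests.

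## 2. Model and proper Bayes estimators

Let $\mathcal F$ be the class of positive nonincreasing generating functions $f$ such that the density $z\mapsto f(\|z\|^2)$ is a Schwartz function and $F/f$ is nondecreasing. These densities are in the Berger class, with $c=F(0)/f(0)$. Throughout, $f\in\mathcal F$.

In convolutions, $f$ and $F$ stand for the radial functions $f(\|z\|^2)$ and $F(\|z\|^2)$. For a proper prior $\pi$, put $m=f*\pi$ and $M=F*\pi$. Since $\nabla F(\|z\|^2)=-zf(\|z\|^2)$, the posterior mean is

$$\delta_\pi(X)=X+g(X),\qquad g=\frac{\nabla M}{m}.\tag{2.1}$$

When the prior has a density, also denoted by $\pi$,

$$m(x)=E[\pi(x+Z)],\qquad \nabla M(x)=E[Z\,\pi(x+Z)].\tag{2.2}$$

The risk of $\delta_\pi$ minus that of $X$ is

$$\mathcal R(\theta)=E\|g(\theta+Z)\|^2+2E[Z\cdot g(\theta+Z)],\tag{2.3}$$

and $\delta_\pi$ is minimax if and only if $\mathcal R\le0$ everywhere.

Define the real even functions

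$$\hat f(s)=\int_{\mathbb R^p}e^{isz_1}f(\|z\|^2)\,dz,\qquad \hat F(s)=\int_{\mathbb R^p}e^{isz_1}F(\|z\|^2)\,dz .$$

**Lemma 2.1.** *Let $Y^2=Z_2^2+\dots+Z_p^2$. Then*

$$\begin{aligned}
E[Z_1e^{isZ_1}]&=is\hat F(s), & E[Z_1^2e^{isZ_1}]&=\hat F(s)+s\hat F'(s),\\
E[Y^2e^{isZ_1}]&=(p-1)\hat F(s), & E[iZ_1Y^2e^{isZ_1}]&=(p-1)\hat F'(s).
\end{aligned}$$

*In particular, $\sigma^2:=E[Z_1^2]=\hat F(0)$.*

*Proof.* Integration by parts gives $E[Z_l\,w(Z)]=\int\partial_lw(z)F(\|z\|^2)\,dz$. Take $w=e^{isz_1}$ with $l=1$, and $w=z_le^{isz_1}$ with $l\ge2$. This gives the identities on the left. Differentiation in $s$ gives those on the right. □

We also need some notation for periodic functions. Let $V_n$ be the space of real trigonometric polynomials in $u$ of degree at most $n$, and let $\langle\cdot\rangle$ denote the average over a period. Let $\mathcal P_n$ be the space of smooth functions $U(\tau,u)$ such that $U(\tau,\cdot)\in V_n$ for all $\tau\in\mathbb R$, and $\partial_\tau U=0$ outside a bounded range of $\tau$. All derivatives of such a function are bounded.

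Once an integer $J$ is given, $\Pi$ denotes the orthogonal projection onto $V_J$. If $w$ is positive, continuous and periodic, then

$$v\longmapsto\Pi(vw)\ \text{ is invertible on }V_J,\ \text{ with inverse of $L^2$ norm at most }1/\min w,\tag{2.4}$$

because $\langle v\,\Pi(vw)\rangle=\langle v^2w\rangle$. The letter $C$ denotes positive constants that may change from line to line.

## 3. A minimaxity result for oscillating priors

**Theorem 3.1.** *Let $p\ge3$, $k>p$ and $0<\epsilon<1$. There exist $f\in\mathcal F$, a smooth spherically symmetric probability density $\pi$ and a constant $C$ such that, for all $\theta\in\mathbb R^p$,*

$$C^{-1}(1+\|\theta\|)^{-k}\le\pi(\theta)\le C(1+\|\theta\|)^{-k}\tag{3.1}$$

*and*

$$\mathcal R(\theta)\le-C^{-1}(1+\|\theta\|)^{-2}.\tag{3.2}$$

*Thus $\delta_\pi$ is proper Bayes, minimax and admissible under the loss (1.2).*

*Moreover, $f$ can be chosen so that $|f/f_0-1|\le\epsilon$ everywhere and $f=f_0$ outside a bounded set, where $f_0$ generates a variance mixture of three normals giving weight at least $1-\epsilon$ to $N(0,I_p)$.*

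The proof uses two preliminary results. The first supplies the oscillating factor $\Phi$ of the prior, its decay exponent $\kappa$ and the shrinkage factor $\gamma$. It is proved in the Appendix.

**Proposition 3.1.** *Let $p\ge3$ and $k>1$. There exist an integer $J\ge1$, real numbers $d_j=-d_{-j}$ for $|j|\le J$, and functions $\gamma,\Phi\in\mathcal P_J$ and $\kappa\in\mathcal P_0$ with the following properties.*

*(a) We have $\Phi>0$, $\langle\Phi\rangle=1$ and $\kappa\ge1$. Also, $\gamma=\Phi=\kappa=1$ for $\tau\le3$, and $\kappa=k$ for all large $\tau$.*

*(b) If $D$ is the operator on $V_J$ given by $De^{iju}=id_je^{iju}$, then*

$$\Pi(\gamma\Phi)=\kappa+D\Phi,\tag{3.3}$$

$$\gamma^2+2D\gamma-2(\partial_\tau+p-2)\langle\gamma\rangle\le-\tfrac14.\tag{3.4}$$

Equation (3.3) will be the limiting form of $gm=\nabla M$, and (3.4) that of the risk inequality. The second result provides sampling densities that produce the operator $D$.

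**Lemma 3.1.** *Let $J\ge1$, $d_1,\dots,d_J\in\mathbb R$ and $0<\eta<1$. There exist $f\in\mathcal F$ and $\nu\ge1/\eta$ such that*

$$\begin{aligned}
&|\hat f(j)-1|\le3\eta &&(0\le j\le2J),\\
&\hat F(j)=0,\quad \nu j^2\hat F'(j)=\sigma^2d_j &&(1\le j\le J),\\
&\hat F(j)\ne0 &&(J<j\le3J).
\end{aligned}\tag{3.5}$$

*In addition, $|f/f_0-1|\le\eta$ and $f=f_0$ outside a bounded set, where $f_0$ generates a variance mixture of three normals with weights $1-\eta$, $\eta/2$ and $\eta/2$.*

*Proof.* Let $n_v(t)=(2\pi v)^{-p/2}e^{-t/(2v)}$. For large $v$, set

$$\nu=e^{v/2},\qquad f_0=(1-\eta)\,n_{1/\nu}+\frac\eta2\,(n_v+n_{2v}).$$

The function $F_0$ associated with $f_0$ by (1.4) satisfies

$$\hat F_0(s)=\frac{1-\eta}{\nu}e^{-s^2/(2\nu)}+\frac{\eta v}2e^{-vs^2/2}+\eta v\,e^{-vs^2}>0 .$$

Hence $\sigma^2:=\hat F_0(0)=O(v)$, while $\hat F_0(j)$ and $\hat F_0'(j)$ are $O(v^2e^{-v/2})$ for $1\le j\le J$.

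We take $F=F_0+W$ and $f=f_0-2W'$, where $W\in C_c^\infty(0,1)$. With $\hat W$ defined like $\hat F$, we require

$$\begin{gathered}
\int W'(\|z\|^2)\,dz=0,\qquad \hat W(j)=0\quad(j=0\text{ or }J<j\le3J),\\
\hat W(j)=-\hat F_0(j),\qquad \hat W'(j)=-\hat F_0'(j)+\frac{\sigma^2d_j}{\nu j^2}\qquad(1\le j\le J).
\end{gathered}$$

Up to nonzero constant factors, the left sides are the integrals of $W(\|z\|^2)$ against the radial functions $\|z\|^{-2}$, $\Omega_j(z)$ and $\partial_s\Omega_s(z)|_{s=j}$. Here $\Omega_s$ is the rotational average of $e^{isz_1}$.

These functions are linearly independent on $0<\|z\|<1$. Indeed, only the first is unbounded. For the others, independence follows from

$$(\Delta+s^2)\Omega_s=0,\qquad(\Delta+s^2)\partial_s\Omega_s=-2s\Omega_s,$$

since generalized eigenspaces for distinct eigenvalues are independent. We may therefore fix a dual system in $C_c^\infty(0,1)$, independent of $v$. It yields a solution with $\|W\|_{C^3}=O(v^2e^{-v/2})$.

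Put $w=\frac\eta2(n_v+n_{2v})-2W'$. The function $t\mapsto v^{p/2}w(vt)$ differs from $\frac\eta2(n_1+n_2)$ by a function supported in $[0,1]$ whose $C^2$ norm tends to zero. On $[0,1]$, the function $n_1+n_2$ is positive, its derivative is negative, and its logarithm has positive second derivative. For large $v$, it follows that $w$ is positive, decreasing and log-convex, and that $|f/f_0-1|\le\eta$.

Sums preserve these three properties, so $f=(1-\eta)n_{1/\nu}+w$ has them too. By log-convexity,

$$\frac{F(t)}{f(t)}=\frac12\int_0^\infty\frac{f(t+s)}{f(t)}\,ds$$

is nondecreasing. The first condition on $W$ shows that $f$ generates a probability density, so $f\in\mathcal F$. The other conditions preserve $\sigma^2$ and give the last two lines of (3.5). Finally, $w$ has total mass $\eta$, so $|\hat f(j)-1|\le2\eta+j^2/(2\nu)$. This gives the first line for large $v$. □

The following proof is a two-scale expansion with correctors, a standard method in homogenization [1]. The use of a large scale parameter to make the expansion uniform in $\theta$ goes back to Stein [16].

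*Proof of Theorem 3.1.* Take $J,D,\gamma,\Phi,\kappa$ from Proposition 3.1.

*Step 1: the sampling density.* Take $f$ and $\nu$ from Lemma 3.1, with $\eta\le\epsilon$ to be chosen. Define operators on real trigonometric polynomials by

$$Te^{iju}=\hat f(j)e^{iju},\qquad Se^{iju}=\frac{ij\hat F(j)}{\sigma^2}e^{iju},\qquad He^{iju}=\frac{j\hat F'(j)}{\sigma^2}e^{iju}.$$

By (3.5),

$$S=0\quad\text{and}\quad\nu H\partial_u=D\qquad\text{on }V_J,\tag{3.6}$$

and $S$ is invertible on the frequencies $J<|j|\le3J$. Also $T\Phi=E[\Phi(\tau,u+Z_1)]>0$. Put

$$\Psi=\kappa+D\Phi-H\Big(\partial_\tau-\kappa+\frac{p-1}2\Big)\Phi .$$

Using (2.4), define $\Gamma\in\mathcal P_J$ by

$$\Pi(\Gamma\,T\Phi)=\Psi.\tag{3.7}$$

As $\eta\to0$, the operator $T$ tends to the identity on $V_{2J}$, and $H$ tends to zero on $V_J$. The finite linear system (3.7) therefore tends to (3.3), together with its $\tau$-derivative. Thus $\Gamma\to\gamma$ and $\partial_\tau\Gamma\to\partial_\tau\gamma$ uniformly. By (3.4), we can fix $\eta$ so that

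$$\mathcal E:=T(\Gamma^2)+2D\Gamma-2(\partial_\tau+p-2)\langle\Gamma\rangle-2H\Big(\partial_\tau+\frac{p-3}2\Big)\Gamma\le-\frac18.\tag{3.8}$$

From now on $f$ and $\nu$ are fixed.

*Step 2: the form of the prior.* Let $b\ge1$ be a large parameter. Until $b$ is fixed at the end of the proof, all constants are independent of it. For $x\ne0$, write

$$r=\|x\|,\qquad\tau=\log(r/b),\qquad u=r-\nu\log r.$$

Choose a smooth nondecreasing function $\beta:[0,\infty)\to[0,1]$ with $\beta(s)=s^2$ near $0$ and $\beta(s)=1$ for $s\ge1$. Set

$$A(x)=\exp\Big(-\int_0^{r/b}\beta(s)\,\kappa(\log s)\,\frac{ds}s\Big).$$

This is a fixed smooth, positive, bounded function of $x/b$. It satisfies $r\partial_rA=-\kappa A$ for $r\ge b$. Since $\|\nabla\log A\|\le C/(1+r)$, we also have $A(x+z)\le A(x)(1+\|z\|)^C$.

Up to normalization, which does not affect $g$, the prior will be

$$\pi(x)=A(x)\big\{\Phi(\tau,u)+r^{-1}\Phi_1(\tau,u)+r^{-2}\Phi_2(\tau,u)\big\}.\tag{3.9}$$

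The functions $\Phi_1\in\mathcal P_{2J}$ and $\Phi_2\in\mathcal P_{3J}$ will be independent of $b$ and will vanish for $\tau\le3$. For any such choice, $\pi=A$ on $r\le20b$. When $b$ is large, we also have $C^{-1}A\le\pi\le CA$, and hence

$$\pi(x+z)\le CA(x)(1+\|z\|)^C.\tag{3.10}$$

*Step 3: expansion of the marginals.* By rotation invariance, take $x=re_1$ with $r\ge2b$. Let $\|z\|\le r/2$, and put $h=1/r$, $\lambda=\|e_1+hz\|$ and $y^2=\|z\|^2-z_1^2$. Passing from $x$ to $x+z$ multiplies $r$ by $\lambda$ and $A$ by $\exp(-\int_\tau^{\tau+\log\lambda}\kappa)$. It increases $\tau$ and $u$, respectively, by

$$\log\lambda=hz_1+\cdots,\qquad\frac{2z_1+h\|z\|^2}{\lambda+1}-\nu\log\lambda=z_1+h\Big(\frac{y^2}2-\nu z_1\Big)+\cdots.$$

Regard these quantities as functions of $h$, with $\tau$, $u$ and $z$ fixed. On $0\le h\|z\|\le1/2$, each of their derivatives is bounded by a polynomial in $\|z\|$.

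Consider one Fourier term $w=Ar^{-l}a(\tau)e^{iju}$ of (3.9). Taylor's formula gives

$$\begin{aligned}
w(x+z)=Ar^{-l}e^{iju}e^{ijz_1}\Big\{a&+h\Big[z_1(\partial_\tau-\kappa-l-ij\nu)a+\frac{ij}2y^2a\Big]\\
&+h^2a_2(\tau,z)+O\big(h^3(1+\|z\|)^C\big)\Big\}.
\end{aligned}\tag{3.11}$$

Here $a_2$ is a polynomial in $z$. Its coefficients are linear in $a,a',a''$ and polynomial in $\kappa,\kappa'$.

Insert (3.11) in (2.2). By (3.10) and the rapid decay of $f$, the event $\|Z\|>r/2$ contributes $O(Ar^{-N})$ for every $N$. The same is true for the polynomial terms of the expansion. By Lemma 2.1, a term with $l=0$ contributes to $\partial_rM$ the amount

$$Ae^{iju}\Big\{ij\hat F(j)a+h\Big[\big(\hat F(j)+j\hat F'(j)\big)(\partial_\tau-\kappa-ij\nu)a+\frac{p-1}2j\hat F'(j)a\Big]+\cdots\Big\}.$$

Sum over $|j|\le J$, using (3.5), (3.6) and $\langle\Phi\rangle=1$. The leading term vanishes, and the coefficient of $h$ is $-\sigma^2A\Psi$. Including the terms with $l=1,2$, we obtain, for $r\ge2b$,

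$$\begin{aligned}
m&=A\big\{T\Phi+r^{-1}P+O(r^{-2})\big\},\\
\partial_rM&=\sigma^2A\big\{r^{-1}(S\Phi_1-\Psi)+r^{-2}(S\Phi_2+Q)+O(r^{-3})\big\}.
\end{aligned}\tag{3.12}$$

The functions $P,Q\in\mathcal P_{2J}$ are determined by $\Phi$, $\Phi_1$ and $\kappa$. They do not depend on $\Phi_2$ or $b$.

*Step 4: the correctors.* By (3.7), the function $\Psi-\Gamma\,T\Phi$ contains only frequencies $J<|j|\le2J$. Define $\Phi_1$, with these frequencies, by

$$S\Phi_1=\Psi-\Gamma\,T\Phi .$$

This fixes $P$ and $Q$. Next use (2.4) to define $\Gamma_1\in\mathcal P_J$ by

$$\Pi(\Gamma_1T\Phi+\Gamma P+Q)=0 .$$

Finally define $\Phi_2$, with frequencies $J<|j|\le3J$, by

$$S\Phi_2=-(\Gamma_1T\Phi+\Gamma P+Q).$$

For $\tau\le3$ we have $\Psi=\Gamma=T\Phi=1$, so $\Phi_1=0$. In that range $P$, $Q$ and $\Gamma_1$ are constant in $u$, so $\Phi_2=0$ as well. The requirements of Step 2 are met, and division in (3.12) gives

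$$g(x)=-\sigma^2\Big\{\frac{\Gamma(\tau,u)}r+\frac{\Gamma_1(\tau,u)}{r^2}+O(r^{-3})\Big\}\frac xr,\qquad r\ge2b.\tag{3.13}$$

*Step 5: the risk for $\|\theta\|\le4b$.* The prior is bounded, and it equals a fixed smooth positive function of $x/b$ on $r\le20b$. The odd moments of $Z$ vanish. Thus Taylor's formula in (2.2) gives, for $r\le10b$,

$$m=A+O(b^{-2}),\qquad\nabla M=\sigma^2\nabla A+O(b^{-3}),\qquad g=\sigma^2\nabla\log A+O(b^{-3}).$$

Together with (3.13), this shows that $g$ is bounded on $\mathbb R^p$, uniformly for large $b$. Let $s=\|\theta\|/b\le4$. A further Taylor expansion in (2.3) yields

$$\begin{aligned}
\sigma^{-4}\mathcal R(\theta)&=\|\nabla\log A(\theta)\|^2+2\Delta\log A(\theta)+O(b^{-3})\\
&=\frac{\beta(s)^2-2(p-2)\beta(s)-2s\beta'(s)}{b^2s^2}+O(b^{-3})\\
&\le-\frac{\beta(s)}{b^2s^2}+O(b^{-3}).
\end{aligned}\tag{3.14}$$

The ratio $\beta(s)/s^2$, extended by continuity at $0$, is bounded below by a positive constant on $[0,4]$.

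*Step 6: the risk for $\|\theta\|\ge4b$.* Take $\theta=re_1$. Since $g$ is bounded, the event $\|Z\|>r/2$ is again negligible. On its complement, (3.13) applies at $\theta+Z$. We use (3.11) with $A$ replaced by $1$ and $\kappa$ by $0$. First,

$$E\|g(\theta+Z)\|^2=\sigma^4r^{-2}\,T(\Gamma^2)+O(r^{-3}).$$

For the cross term, note that

$$z\cdot\frac{\theta+z}{\|\theta+z\|}=z_1+hy^2+O(h^2\|z\|^3).$$

By Lemma 2.1, a Fourier term $a(\tau)e^{iju}$ of $\Gamma$ contributes to $-\sigma^{-2}E[Z\cdot g(\theta+Z)]$ the amount

$$\begin{aligned}
e^{iju}\Big\{h\,ij\hat F(j)a+h^2\Big[&(p-1)\hat F(j)a+\frac{p-1}2j\hat F'(j)a\\
&+\big(\hat F(j)+j\hat F'(j)\big)(\partial_\tau-1-ij\nu)a\Big]\Big\}+O(h^3).
\end{aligned}$$

The function $\Gamma_1$ contributes $\sigma^2h^2S\Gamma_1+O(h^3)$. Both $\Gamma$ and $\Gamma_1$ belong to $\mathcal P_J$, so (3.5) and (3.6) give

$$E[Z\cdot g(\theta+Z)]=-\frac{\sigma^4}{r^2}\Big\{(\partial_\tau+p-2)\langle\Gamma\rangle-D\Gamma+H\Big(\partial_\tau+\frac{p-3}2\Big)\Gamma\Big\}+O(r^{-3}).$$

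Consequently, by (3.8),

$$\sigma^{-4}\mathcal R(\theta)=r^{-2}\mathcal E(\tau,u)+O(r^{-3})\le-\frac1{8r^2}+O(r^{-3}).\tag{3.15}$$

*Step 7: conclusion.* Fix $b$ so large that the remainders in (3.14) and (3.15) are absorbed. This proves (3.2). Since $A$ is a constant multiple of $r^{-k}$ for large $r$, and $k>p$, the prior can be normalized and satisfies (3.1).

The Bayes risk is finite and the loss is strictly convex, so the Bayes estimator is unique up to Lebesgue null sets. It is therefore admissible. Finally, multiplying $X$ and $\theta$ by $\sqrt\nu$ turns the component of $f_0$ with weight $1-\eta$ into $N(0,I_p)$ and preserves all the other assertions. □

**Remark 3.1.** The restriction $p\ge3$ is necessary. For $p\le2$ and $f\in\mathcal F$, the estimator $X$ is admissible [12, 17], and hence is the only minimax estimator. It is not proper Bayes, since $g=0$ would make the positive integrable function $M$ constant.

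## 4. The case where the prior is unimodal or $\hat F$ has no zero

The next theorem recovers the barrier (1.3) when the mechanism of Section 3 is unavailable. The prior need not be spherically symmetric, except where this is stated.

**Theorem 4.1.** *Let $p\ge3$ and $f\in\mathcal F$. Let $\pi$ be a probability measure with a finite moment of order $s\ge0$, and suppose that $\delta_\pi$ is minimax.*

*(i) We have $s\le s_0$, where $s_0<\infty$ depends only on $f$ and $p$.*

*(ii) If $\hat F$ has no real zero, then $s\le p-4$. In particular, $p\ge4$.*

*(iii) If $\pi$ has a spherically symmetric unimodal density, or if $f$ generates a finite variance mixture of normals, then $s<p-4$. In particular, $p\ge5$.*

*Proof.* Rescale so that $\sigma^2=1$; then $F(\|z\|^2)$ is a probability density. Put $L=\log M$ and $\varrho=m/M-1$. The Berger condition gives

$$\nabla L=(1+\varrho)g,\qquad0<1+\varrho\le1/c.\tag{4.1}$$

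Write $B(y,R)$ for the ball of center $y$ and radius $R$, and define

$$\omega(R)^2=R^{-p}\int_{B(0,R)}\varrho^2 .$$

*Step 1: an integral bound on $g$.* Minimaxity and the triangle inequality give $E\|g(\theta+Z)\|^2\le4p$ for every $\theta$. Since $f$ is positive and continuous, the quantity $K(R)=\sup_y\int_{B(y,R)}\|g\|^2$ is finite. Integrating $\mathcal R\le0$ against a nonnegative $\phi\in C_c^\infty(\mathbb R^p)$ gives

$$\int(f*\phi)\,\|g\|^2\le2\int g\cdot(F*\nabla\phi).\tag{4.2}$$

For $R\ge1$, take $\phi=1$ on $B(y,2R)$, with support in $B(y,3R)$ and $\|\nabla\phi\|\le C/R$. Then $f*\phi\ge P(\|Z\|\le1)$ on $B(y,R)$. By Fubini's theorem and the Cauchy–Schwarz inequality, the right side of (4.2) is at most $CR^{p/2-1}K(3R)^{1/2}$. A covering argument gives $K(3R)\le CK(R)$. Hence

$$\int_{B(y,R)}\|g\|^2\le CR^{p-2}\qquad(y\in\mathbb R^p,\ R\ge1),\tag{4.3}$$

where $C$ depends only on $f$ and $p$. By (4.1), $\nabla L$ satisfies a bound of the same form.

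*Step 2: a lower bound on $M$.* For $R\ge2$, choose $\phi$ equal to $r^{2-p}$ on $1\le r\le R$ and supported in $1/2\le r\le2R$. We can arrange that its derivatives of order $j\le2$ are $O((1+r)^{2-p-j})$, uniformly in $R$. By the rapid decay of $f$ and $F$,

$$f*\phi=\phi+O\big((1+r)^{1-p}\big),\qquad F*\nabla\phi=\nabla\phi+O\big((1+r)^{-p}\big).$$

Summing (4.3) over dyadic shells shows that these errors contribute $O(1)$ to (4.2). So do the two shells where $\phi$ is cut off. Let $a_p$ be the area of the unit sphere, and put

$$I=-\frac1{a_p}\int_{1\le r\le R}\frac{x\cdot g(x)}{r^p}\,dx .$$

The Cauchy–Schwarz inequality and (4.2) give

$$I^2\le\frac{\log R}{a_p}\int_{1\le r\le R}\|g\|^2r^{2-p}\,dx\le\{2(p-2)I+C\}\log R .$$

It follows that $I\le2(p-2)\log R+C$.

Let $\bar L(R)$ be the average of $L$ over the sphere $r=R$. By (4.1), the difference $\bar L(1)-\bar L(R)$ is the integral defining $I$, with $g$ replaced by $(1+\varrho)g$. By (4.3), the term containing $\varrho$ contributes at most $C_0\,\omega(2^j)$ on the shell $2^{j-1}\le r\le2^j$. Here $C_0$ depends only on $f$ and $p$. Therefore

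$$\bar L(R)\ge-2(p-2)\log R-C_0\sum_{1\le j\le1+\log_2R}\omega(2^j)-C.\tag{4.4}$$

Now $M=F*\pi$ has a finite moment of order $s$. By Jensen's inequality,

$$\int_2^\infty R^{s+p-1}e^{\bar L(R)}\,dR<\infty.\tag{4.5}$$

By (4.1), $\omega$ is bounded in terms of $f$ and $p$, so (4.4) and (4.5) prove (i). They give $s\le p-4$ if $\omega(R)\to0$, and $s<p-4$ if $\sum_j\omega(2^j)<\infty$. It remains to verify these two properties under the respective assumptions.

*Step 3: regularity of $M$.* The derivative $(\log F)'=-f/(2F)$ is nondecreasing and at least $-1/(2c)$. Thus $\log F(t)+t/(2c)$ is convex and nondecreasing. Mixtures of log-convex functions are log-convex, so for each $y$ the function

$$L_y(x)=L(x)+\|x-y\|^2/(2c)$$

is convex. By monotonicity of its gradient, $\|\nabla L_y(x)\|\ge\frac12\|\nabla L(y)\|$ whenever $x-y$ makes an angle of at most $60^\circ$ with $\nabla L(y)$. The bound (4.3) with $R=1$ now shows that $\nabla L$ is bounded.

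By (4.3) and Poincaré's inequality, the mean oscillation of $L$ on balls of radius at least $1$ is also bounded. Comparing averages on successively doubled balls gives $|L(x-z)-L(x)|\le C\log(2+\|z\|)$. Hence

$$C^{-1}(1+\|z\|)^{-C}\le\frac{M(x-z)}{M(x)}\le C(1+\|z\|)^C.\tag{4.6}$$

In particular,

$$\Big|\frac{M(x-z)}{M(x)}-1\Big|\le C(1+\|z\|)^C\int_0^1\|\nabla L(x-tz)\|\,dt .$$

Let $\mu$ be a finite signed measure of total mass $1$, all of whose absolute moments are finite. Minkowski's inequality and (4.3) yield

$$R^{-p}\int_{B(0,R)}\Big(\frac{\mu*M}M-1\Big)^2\le C_\mu R^{-2}\qquad(R\ge1).\tag{4.7}$$

*Step 4: proof of (ii).* We use the approximation argument of Wiener's Tauberian theorem [21]. Cut off the Fourier transform of $f$ smoothly at radius $n$. The resulting functions $f_n$ converge to $f$ in the Schwartz space. As $\hat F$ has no zero, $f_n=\mu_n*F$, where $\mu_n$ is a Schwartz function with integral $1$.

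Put $w_N(z)=(1+\|z\|)^{-N}$. Then $|f-f_n|\le\epsilon_nw_N$ with $\epsilon_n\to0$, and $w_N\le C\,w_N*F$. For $N$ large enough, (4.6) gives

$$|m-\mu_n*M|\le C\epsilon_n\,w_N*M\le C\epsilon_nM .$$

By (4.7), $\limsup_{R\to\infty}\omega(R)\le C\epsilon_n$ for every $n$. Hence $\omega(R)\to0$.

*Step 5: proof of (iii).* Suppose first that $f$ is a normal mixture with weights $w_i>0$ and variances $v_1<\dots<v_n$. Then

$$\frac{\hat f(\|\xi\|)}{\hat F(\|\xi\|)}-\frac1{v_1}=\frac{\sum_{i>1}w_i(1-v_i/v_1)\,e^{-(v_i-v_1)\|\xi\|^2/2}}{\sum_iw_iv_i\,e^{-(v_i-v_1)\|\xi\|^2/2}}$$

is a Schwartz function of $\xi$. Thus $m=\mu*M$ for a measure $\mu$ as in (4.7), and $\omega(R)=O(1/R)$.

Suppose instead that $\pi$ is a nonincreasing function of the radius, and write all functions in terms of the radius. For $r$ large and $r/2\le r'\le2r$, split the convolutions at $\|z\|=\sqrt r$. Both $m(r')$ and $M(r')$ lie between $\pi(r'+\sqrt r)$ and $\pi(r'-\sqrt r)$, up to errors $O(r^{-N})$ for every $N$. Therefore

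$$M(r+2\sqrt r)-O(r^{-N})\le m(r)\le M(r-2\sqrt r)+O(r^{-N}).$$

By (4.3), $\int_{r/2}^{2r}(L')^2\le C/r$, so $|L(r\pm2\sqrt r)-L(r)|\le Cr^{-1/4}$. By (4.6), $M(r)\ge C^{-1}r^{-C}$. It follows that $\varrho=O(r^{-1/4})$, and hence $\omega(R)=O(R^{-1/4})$.

In both cases $\sum_j\omega(2^j)<\infty$. □

## 5. Illustrating Theorems 3.1 and 4.1

### 5.1. Sampling densities

Let $p=3$ or $4$, and take $f$ and $f_0$ from Theorem 3.1. Their ratio is uniformly within $\epsilon$ of $1$, and their tails are identical. The density generated by $f$ admits a proper Bayes minimax estimator. By Theorem 4.1(iii), the one generated by $f_0$ admits none. Thus the tail of the sampling density does not determine whether such an estimator exists.

For this $f$, the nondecreasing ratio $F/f$ coincides with $F_0/f_0$ at infinity and is therefore bounded. So $E[(F/f)^2(\|Z\|^2)]<\infty$, and all the conditions imposed on the sampling density in [8, Theorem 4.1] hold.

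### 5.2. Prior densities

The main examples in [8] are the generalized $t$ priors, which we write as $(b+\|\theta\|^2)^{-k/2}$ with $b>0$. Let $k>\max\{p,2(p-2)\}$. Such a prior is unimodal and has a finite moment of order $\max\{0,p-4\}$. By Theorem 4.1(iii), its Bayes estimator is not minimax for any $b$ or any $f\in\mathcal F$. For the density of Theorem 3.1, it becomes minimax once the prior is multiplied by a smooth radial factor lying between two positive constants.

## 6. Concluding remarks

Within the class $\mathcal F$, the smallest dimension in which a proper Bayes minimax estimator can exist is three, the dimension in which the Stein effect begins. The threshold five still applies to spherical unimodal priors and to finite normal mixtures. Theorem 3.1 allows any polynomial rate of decay. By Theorem 4.1(i), no density in $\mathcal F$ allows all such rates, so the dependence of $f$ on $k$ cannot be removed.

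Theorem 3.1 is an existence result. The sampling density is specially constructed and the constants are very large, so the estimator is not proposed for practical use.

We have not characterized the densities that admit proper Bayes minimax estimators when $p=3$ or $4$. In particular, we do not know whether there is one with $F/f$ nonincreasing, the other case treated in [8]. Nor do we know whether a zero of $\hat F$ is necessary when $p=4$.

## Appendix A: The periodic problem

We first solve the problem on a finite cyclic group $G$, where $\langle\cdot\rangle$ denotes the uniform average. An *odd convolution* is an operator

$$Dv(i)=\sum_{l\in G}\psi(l)\,v(i-l),$$

where $\psi$ is real and $\psi(-l)=-\psi(l)$. It satisfies $D1=0$ and $\langle Dv\rangle=0$.

The building block is the quadratic character, through the identity used by Paley [15] to construct orthogonal matrices. Let $q=2n+1$ be a prime with $q\equiv3\pmod4$, and let $\chi$ be the Legendre symbol on $\mathbb Z_q$. Then $\chi$ is odd and, for the counting measure,

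$$\chi*1=0,\qquad\chi*\chi=1-q\,\mathbf 1_{\{0\}}.$$

The classes $\{\chi=1\}$, $\{\chi=-1\}$ and $\{0\}$ have sizes $n$, $n$ and $1$. The first two have indicators $(1\pm\chi-\mathbf 1_{\{0\}})/2$. Hence, if $v$ takes the values $(v_+,v_-,v_0)$ on the three classes, then $\chi*v$ takes the values

$$\big(v_0-v_-,\ \ v_+-v_0,\ \ n(v_--v_+)\big).\tag{A.1}$$

We apply this identity repeatedly, in a splitting scheme similar in spirit to the laminates used in the calculus of variations.

**Lemma A.1.** *For every $k>1$, there exist a finite cyclic group $G$, an odd convolution $D$, functions $\gamma_t,\Phi_t$ on $G$ and numbers $\kappa_t\ge1$, smooth in $t\in[0,1]$, such that*

$$\gamma_0=\Phi_0=\kappa_0=1,\qquad\kappa_1>k,\qquad\Phi_t>0,\qquad\langle\Phi_t\rangle=1,$$

*and*

$$\gamma_t\Phi_t=\kappa_t+D\Phi_t,\qquad\gamma_t^2+2D\gamma_t\le\tfrac32,\qquad\langle\gamma_t\rangle\ge1.\tag{A.2}$$

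*Proof.* Put $a=2k$. Choose $N$ with $(2/3)^N(a^2+2a)\le1/2$, and set $\Lambda=a(1+3^{-N})$.

A *system* consists of a finite cyclic group $G$, an odd convolution $D$, a function $\xi$, a number $K$, and a smooth family of positive functions $\Phi_t$ with $\langle\Phi_t\rangle=1$ and $\Phi_0=1$. Writing $\ell(t)=\langle\xi\Phi_t\rangle$ and $\mu=\langle\xi\rangle$, we require:

- (S1) $(1+t\xi)\Phi_t-D\Phi_t$ is constant on $G$ for each $t\in[0,1]$;
- (S2) $(1+\xi)^2+2D\xi\le1+K$;
- (S3) $0<\ell(t)<\Lambda$ on $[0,1]$, and $0<K<4(1+\Lambda)\mu$.

Averaging shows that the constant in (S1) is $1+t\ell(t)$. The trivial group is a system, with $D=0$, $\xi=a$, $\Phi_t=1$ and $K=a^2+2a$.

We claim that every system gives rise to another, marked by primes, such that

$$K'\le\frac23K,\qquad\frac\Lambda{\ell'(1)}-1\le3\Big(\frac\Lambda{\ell(1)}-1\Big).\tag{A.3}$$

Take a large prime $q=2n+1\equiv3\pmod4$ that does not divide $|G|$. Set

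$$\alpha=K/4,\qquad\lambda=(1+\Lambda)\alpha,\qquad h=\Big(\frac\lambda{2n}\Big)^{1/3}.$$

All limits below are taken as $q\to\infty$, so that $h\to0$, and are uniform in $t$.

The group $G'=G\times\mathbb Z_q$ is cyclic. On it define the odd convolution

$$D'v(i,j)=\big(Dv(\cdot,j)\big)(i)+h\sum_{l\in\mathbb Z_q}\chi(j-l)\,\langle v(\cdot,l)\rangle .$$

We describe a function on $G'$ by its restrictions to the three classes of the second coordinate. Put

$$\xi'=(\xi,\ 0,\ -\alpha/h),\qquad\tilde\Phi_t=(\Phi_t,\ 1-z,\ 1+y/h),$$

where the numbers $y$ and $z$ depend on $t$ and are determined below. The new family is $\Phi'_t=\tilde\Phi_t/\langle\tilde\Phi_t\rangle$.

*Verification of (S2).* By (A.1), on the first class,

$$(1+\xi')^2+2D'\xi'\le1+K-2\alpha=1+K/2 .$$

On the second and third classes, the left side equals, respectively,

$$1+K/2+2h\mu\qquad\text{and}\qquad h^{-2}\{(h-\alpha)^2-\lambda\mu\}.$$

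By (S3), $\alpha^2<\lambda\mu$, so the last value is negative for large $q$. Thus (S2) holds with $K'=K/2+2h\mu$.

*Verification of (S1).* By (A.1), the three values of $(1+t\xi')\tilde\Phi_t-D'\tilde\Phi_t$ are

$$1+t\ell-y-hz,\qquad1-z+y,\qquad(1-t\alpha/h)(1+y/h)+hnz .$$

They coincide exactly when

$$2y=t\ell+(1-h)z,\qquad(\lambda+2h^2)z=2y(t\alpha-h+h^2)+2ht\alpha .$$

The solution is

$$z=t\zeta,\qquad y=\frac t2\{\ell+(1-h)\zeta\},\qquad\zeta=\frac{\ell\,(t\alpha-h+h^2)+2h\alpha}{\lambda-(1-h)t\alpha+h+h^3}.$$

It is smooth in $t$, and $y=z=0$ at $t=0$. Moreover, $\zeta\to t\ell/(1+\Lambda-t)\ge0$. Since $\ell$ is bounded away from zero, $y$ is nonnegative and bounded for large $q$. Since $\ell<\Lambda$,

$$z\to z_0:=\frac{t^2\ell}{1+\Lambda-t}\in[0,1).$$

Hence $\tilde\Phi_t>0$ for large $q$, and (S1) holds.

*Verification of (S3) and (A.3).* As $n$ is of order $h^{-3}$,

$$\mu'=\frac{n\mu-\alpha/h}{2n+1}\to\frac\mu2,\qquad\ell'=\frac{n\ell-(\alpha/h)(1+y/h)}{n(2-z)+1+y/h}\to\frac\ell{2-z_0}.$$

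The last limit lies between $\ell/2$ and $\ell$, and $K'\to K/2$. So the strict inequalities in (S3) persist. At $t=1$ we have $z_0=\ell(1)/\Lambda$, and therefore

$$\frac\Lambda{\ell'(1)}-1\to2\Big(\frac\Lambda{\ell(1)}-1\Big).$$

This proves (A.3) for large $q$.

Starting from the trivial group, apply the claim $N$ times. We obtain a system with $K\le1/2$ and $\Lambda/\ell(1)-1\le1$, so that $\ell(1)\ge\Lambda/2>k$. Put $\gamma_t=1+t\xi$ and $\kappa_t=1+t\ell(t)$. The function $\gamma_t^2+2D\gamma_t$ is convex in $t$. It equals $1$ at $t=0$ and is at most $3/2$ at $t=1$. This gives the middle inequality in (A.2), and the other assertions follow from (S1) and (S3). □

*Proof of Proposition 3.1.* Take the objects of Lemma A.1, with $G=\mathbb Z_Q$ and kernel $\psi$.

*Passage to the circle.* Let $\vartheta:[0,1]\to[0,1]$ be smooth and zero near both endpoints. Write a point of the circle as $u=2\pi(i+v)/Q$, with $i\in\mathbb Z_Q$ and $0\le v<1$. Define

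$$\gamma_t^*(u)=\gamma_{t\vartheta(v)}(i),\qquad\Theta_t(u)=\frac{\Phi_{t\vartheta(v)}(i)}{\kappa_{t\vartheta(v)}},\qquad Dw(u)=\sum_{l\in\mathbb Z_Q}\psi(l)\,w\Big(u-\frac{2\pi l}Q\Big).$$

Both functions are smooth in $(t,u)$, since they equal $1$ near the points $2\pi i/Q$. As $\psi$ is real and odd, the Fourier multipliers of $D$ have the form required in the proposition.

The shifts in $D$ leave $v$ unchanged. Hence (A.2) gives $\gamma_t^*\Theta_t=1+D\Theta_t$, and the two inequalities in (A.2) hold for $\gamma_t^*$. Put

$$\kappa_t^*=\langle\Theta_t\rangle^{-1}=\Big(\int_0^1\frac{dv}{\kappa_{t\vartheta(v)}}\Big)^{-1}\ge1,\qquad\Phi_t^*=\kappa_t^*\Theta_t .$$

Choose $\vartheta$ equal to $1$ on so large a part of $[0,1]$ that $\kappa_1^*>k$. Since $p\ge3$,

$$\gamma_t^*\Phi_t^*=\kappa_t^*+D\Phi_t^*,\qquad(\gamma_t^*)^2+2D\gamma_t^*-2(p-2)\langle\gamma_t^*\rangle\le-\tfrac12.\tag{A.4}$$

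*Truncation.* By smoothness, $\Pi\gamma_t^*-\gamma_t^*$ and $\Pi\Phi_t^*-\Phi_t^*$ are $O(J^{-1})$, uniformly in $(t,u)$. For large $J$, the function $\Phi_t^J=\Pi\Phi_t^*$ is therefore positive, and it has mean $1$. Using (2.4), define $\gamma_t^J\in V_J$ by

$$\Pi(\gamma_t^J\Phi_t^J)=\kappa_t^*+D\Phi_t^J .$$

These functions are smooth in $t$ and equal $1$ at $t=0$. Since $D$ commutes with $\Pi$, (A.4) gives

$$\Pi\big\{(\gamma_t^J-\Pi\gamma_t^*)\Phi_t^J\big\}=\Pi\big\{\gamma_t^*\Phi_t^*-(\Pi\gamma_t^*)(\Pi\Phi_t^*)\big\}.$$

By (2.4), $\gamma_t^J-\Pi\gamma_t^*$ has $L^2$ norm $O(J^{-1})$. It belongs to $V_J$, so its supremum norm is $O(J^{-1/2})$. Thus $\gamma_t^J\to\gamma_t^*$ uniformly.

The operator $D$ is a fixed finite combination of shifts, and so is bounded in the supremum norm. We can therefore fix $J$ such that

$$(\gamma_t^J)^2+2D\gamma_t^J-2(p-2)\langle\gamma_t^J\rangle\le-\tfrac13\qquad(0\le t\le1).$$

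*Slow variation.* By continuity, there is $t_1\in(0,1)$ with $\kappa_{t_1}^*=k$. Choose a smooth function $t(\tau)$ with values in $[0,t_1]$, equal to $0$ for $\tau\le3$ and to $t_1$ for large $\tau$. Let it vary so slowly that $|\partial_\tau\langle\gamma_{t(\tau)}^J\rangle|\le1/24$. Then

$$\gamma=\gamma_{t(\tau)}^J,\qquad\Phi=\Phi_{t(\tau)}^J,\qquad\kappa=\kappa_{t(\tau)}^*$$

satisfy (a), (3.3) and (3.4). □
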